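\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\thU}{\theta^{(\mathrm U)}}

\title{A Coupling Proof of Asymptotically Optimal Learning\\ for Parametric Prophet Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit prophet inequalities for i.i.d.\ rewards with tail $e^{-\theta\phi(x)}$, where $\phi$ is known and $\theta$ is not. Kim, Grebennikova and Perchet proved that a confidence-based dynamic-programming policy asymptotically matches the best competitive ratio available when $\theta$ is known. We give a short, self-contained proof of their theorem, for the same policy and under the same hypotheses. The key observation is that overestimating $\theta$ amounts to capping each reward by an independent random variable, and a stopping rule is affected by just one of these caps. This yields a finite-horizon guarantee that needs no endpoint regularity and replaces their uniform asymptotic analysis of the dynamic program. One argument covers bounded and unbounded supports. We also recover their convergence rates for exponential, Pareto, and power-family rewards.
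\end{abstract}

\section{Introduction}

In a prophet inequality, a gambler inspects $n$ rewards one at a time and may keep one of them, with no return to a reward already passed over. Her expected gain is measured against the expected maximum. For i.i.d.\ rewards from a known distribution, the best worst-case ratio is about $0.745$ \citep{hill,correa17}. If the distribution is unknown and arbitrary, it falls to $1/e$ \citep{correa19}.

\citet{kgp} showed that this loss disappears in a one-parameter family containing the exponential, Pareto, and uniform laws. Their policy spends a vanishing fraction of the horizon on an upper confidence bound $\thU$ for the parameter $\theta$, and then stops as if $\thU$ were the truth. Up to a confidence factor $1-\delta$, it attains the optimal limiting ratio for the true distribution.

The difficulty is to compare the optimal stopping values at $\thU$ and at $\theta$. Classical limit theorems concern a fixed distribution, whereas $\thU$ moves with $n$. The original proof therefore derives the asymptotics of the dynamic program (DP) at $\theta$, derives them again uniformly over an interval of parameters, and then expands the resulting formula in the parameter and the horizon. Each stage is carried out separately for unbounded and bounded supports.

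This leads us to ask: \emph{can the two stopping values be compared without computing either of them?} They can, by a coupling and Jensen's inequality. Our contributions are the following.
\begin{itemize}
\item \textbf{A single full-information calculation.} We obtain the known limiting ratio for both kinds of support at once, from l'H\^opital's rule and dominated convergence (Theorem~\ref{thm:full}). This is the only asymptotic analysis of the DP in the proof, and it takes place at the true parameter.

\item \textbf{Online learning through a random cap.} We show that raising the parameter by $h$ multiplies the $n$-period value by at least $(Kn)^{-h/s}$, for constants $K$ and $s$ (Lemma~\ref{lem:cap}). This gives a finite-horizon guarantee under a moment condition alone (Theorem~\ref{thm:finite}). The main theorem of \citet{kgp} follows immediately (Theorem~\ref{thm:main}).

\item \textbf{Distribution-specific rates.} The same tools give their convergence rates for the policy in the three canonical examples (Proposition~\ref{prop:rates}).
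\end{itemize}
The complete proof of the main theorem is in Appendices~\ref{app:conf}--\ref{app:main}. It invokes no result from earlier work on prophet inequalities or extreme values.

\section{Related Work}

\paragraph{Parametric learning in prophet inequalities.}
The model, the policy, and the statements of Theorem~\ref{thm:full}, Theorem~\ref{thm:main} and Proposition~\ref{prop:rates} come from \citet{kgp}; they correspond to Theorems 6--7, Theorems 9--10, and Theorems 11, 14 and 16 there. We keep, and reprove, the two elementary opening steps of their learning analysis: a Chernoff bound and a comparison of threshold rules (Lemmas~\ref{lem:conf} and~\ref{lem:dp}(b)). Our coupling replaces the uniform estimates and expansions that follow those steps in their Appendices A.8 and A.9.

\paragraph{Optimal stopping and extreme-value theory.}
For a fixed distribution $F$ with extreme-value index $\gamma<1$, \citet{kk} proved that the optimal $n$-period value $v_n$ satisfies $n(1-F(v_n))\to1-\gamma$, and compared $v_n$ with the expected maximum. \citet{lm} gave a unified treatment based on Karamata's theorem, and \citet{km} studied the selection of several rewards. Our full-information calculation passes through the Kennedy--Kertz limit. It is short because the hypothesis of \citet{kgp} is a condition of von Mises type \citep[Chapter~1]{dhf}, under which l'H\^opital's rule suffices. We track the sequence $1/(1-F(v_n))$, which \citet{kgp} use in their three examples, and so avoid the integral transform in their general proof. Our evaluation of the expected maximum is the standard one \citep[Chapter~2]{resnick}.

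\paragraph{Stopping with an inaccurate distribution.}
\citet{dk} bound the effect of an inaccurate prior in several probability metrics. \citet{guo} show that the optimal stopping rule for one distribution earns at least as much on a stochastically larger one. They call this strong monotonicity, and Lemma~\ref{lem:dp}(b) is an instance of it. Our coupling uses the familiar fact from competing-risks models that hazard rates add under independent minima. We are not aware of an earlier statement of Lemma~\ref{lem:cap} or Theorem~\ref{thm:finite}.

\section{Problem Statement}

\begin{definition}[Exponential-type family]
Let $0\le x_0<x_F\le\infty$, and let $\phi:[x_0,x_F)\to[0,\infty)$ be a known increasing bijection with inverse $\psi$. For $\eta>0$, the distribution $F_\eta$ on $[x_0,x_F)$ is given by
\[
1-F_\eta(x)=e^{-\eta\phi(x)}.
\]
\end{definition}

We write $\E_\eta$ for expectation when the rewards have law $F_\eta$, and $X$ for a generic reward. Under $F_\eta$, the variable $\phi(X)$ is exponential with rate $\eta$. Increasing $\eta$ makes $X$ stochastically smaller.

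\paragraph{Online stopping objective.}
The rewards $X_1,\dots,X_n$ are independent with law $F_\theta$, and $\theta$ is hidden. A policy chooses a stopping time $\tau$ and receives $X_\tau$. Since rewards are nonnegative, nothing is lost by requiring $\tau\le n$. The prophet's value and the competitive ratio are
\[
\OPT_n(\theta)=\E_\theta\Big[\max_{i\le n}X_i\Big],
\qquad
\CR_n(\tau;\theta)=\frac{\E_\theta[X_\tau]}{\OPT_n(\theta)}.
\]

\section{Preliminary Results}

This section records the standard facts about estimation and backward induction that we need.

\subsection{Estimator and Confidence Bound}

For $\delta\in(0,1)$ and an integer $m>4\log(2/\delta)$, put
\begin{equation}\label{eq:est}
\widehat\theta_m=\frac{m}{\sum_{i=1}^m\phi(X_i)},\quad
\varepsilon_m=\sqrt{\frac{4\log(2/\delta)}{m}},\quad
\thU=(1+\varepsilon_m)\widehat\theta_m,\quad
h_m=\frac{2\theta\varepsilon_m}{1-\varepsilon_m}.
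\end{equation}
The next lemma is proved in Appendix~\ref{app:conf}.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, we have $\theta\le\thU\le\theta+h_m$.
\end{lemma}

\subsection{Threshold Policies}

Suppose $F_\eta$ has a finite mean. We index the DP values by the number of remaining rewards:
\begin{equation}\label{eq:dp}
v_0(\eta)=x_0,\qquad
v_{k+1}(\eta)=\E_\eta\big[\max\{X,v_k(\eta)\}\big]=v_k(\eta)+r_\eta(v_k(\eta)),
\end{equation}
where $r_\eta(a)=\int_a^{x_F}e^{-\eta\phi(x)}\,dx$. The values increase with $k$ and stay below $x_F$, and $v_1(\eta)=\E_\eta[X]$. The \emph{$\eta$-rule} on $n$ rewards stops at the first $i$ with $X_i\ge v_{n-i}(\eta)$. In particular, it accepts $X_n$ if it gets that far. See Appendix~\ref{app:dp} for the proof of the following facts.

\begin{lemma}\label{lem:dp}
Let $F_\theta$ have a finite mean, and let $\eta\ge\theta$.
\begin{enumerate}
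\item[(a)] Let $W_1,\dots,W_n$ have law $F_\eta$ and be adapted to a filtration $(\mathcal F_i)$, with each $W_i$ independent of $\mathcal F_{i-1}$. Then $\E[W_\sigma]\le v_n(\eta)$ for every stopping time $\sigma\in\{1,\dots,n\}$.
\item[(b)] On $n$ independent rewards from $F_\theta$, the $\eta$-rule earns at least $v_n(\eta)$ in expectation.
\item[(c)] For $1\le N\le n$, we have $v_N(\eta)\ge(N/n)\,v_n(\eta)$.
\end{enumerate}
\end{lemma}

Parts (a) and (b) with $\eta=\theta$ show that the $\theta$-rule $\tau^*$ is optimal and that $\E_\theta[X_{\tau^*}]=v_n(\theta)$.

\section{Optimal Competitive Ratio}

The limiting ratio is identified under the hypothesis of \citet{kgp}.

\begin{assumption}[Endpoint regularity]\label{ass}
The function $\psi$ is twice differentiable for large $y$, and one of the following holds as $y\to\infty$.
\begin{enumerate}
\item[(i)] $x_F=\infty$, $\psi'/\psi\to c_+$ and $\psi''/\psi'\to c_+'$, where $c_+,c_+'\in[0,\theta)$.
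\item[(ii)] $x_F<\infty$, and $\bar\psi=x_F-\psi$ satisfies $\bar\psi'/\bar\psi\to-c_-$ and $\bar\psi''/\bar\psi'\to-c_-'$, where $c_-,c_-'\in[0,\infty)$.
\end{enumerate}
\end{assumption}

\paragraph{A moment condition.}
In case (i) we have $\log\psi(y)=c_+y+o(y)$, and in case (ii) the function $\psi$ is bounded. Consequently
\begin{equation}\label{eq:moment}
\E_\theta\big[Xe^{s\phi(X)}\big]=\theta\int_0^\infty\psi(y)e^{-(\theta-s)y}\,dy<\infty
\qquad\text{for some }s>0.
\end{equation}
Any $s<\theta-c_+$ works in case (i), and any $s<\theta$ in case (ii). In particular, $F_\theta$ has a finite mean.

\paragraph{A common notation for the two cases.}
Let $(x_*,\gamma)=(0,\,c_+/\theta)$ in case (i) and $(x_*,\gamma)=(x_F,\,-c_-/\theta)$ in case (ii), so that $\gamma<1$. For $t\ge1$, let $U(t)=\psi((\log t)/\theta)$ be the level that a reward exceeds with probability $1/t$. The proof of the following theorem is in Appendix~\ref{app:full}.

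\begin{theorem}[Optimal full-information ratio]\label{thm:full}
Under Assumption~\ref{ass}, as $n\to\infty$,
\[
\frac{v_n(\theta)-x_*}{U(n)-x_*}\to(1-\gamma)^{-\gamma},
\qquad
\frac{\OPT_n(\theta)-x_*}{U(n)-x_*}\to\Gamma(1-\gamma).
\]
Hence $\CR_n(\tau^*;\theta)\to\rho$, where
\[
\rho=\frac{\big(\theta/(\theta-c_+)\big)^{c_+/\theta}}{\Gamma(1-c_+/\theta)}\ \text{ in case (i)},
\qquad
\rho=1\ \text{ in case (ii)}.
\]
\end{theorem}

\section{Confidence-based Dynamic Programming via a Random Cap}

Algorithm~\ref{alg} is the policy of \citet{kgp}; their $\widehat V_i$ is our $v_{n-m-i+1}(\thU)$. If $F_{\thU}$ has an infinite mean, the policy may act arbitrarily. This can happen only outside the event of Lemma~\ref{lem:conf}.

\begin{algorithm}[ht]
\caption{\texttt{CDP-OL} \citep{kgp}}\label{alg}
\begin{algorithmic}[1]
\Require horizon $n$, exploration length $m<n$, confidence parameter $\delta$
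\State Pass over $X_1,\dots,X_m$ and compute $\thU$ from \eqref{eq:est}.
\State Compute $v_0(\thU),\dots,v_{n-m-1}(\thU)$ from \eqref{eq:dp}.
\State Stop at $\tau=\min\{i>m: X_i\ge v_{n-i}(\thU)\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Finite-horizon guarantee}

If $X\sim F_\theta$ and $Z\sim F_h$ are independent, then $\min\{X,Z\}\sim F_{\theta+h}$. So rewards from $F_{\theta+h}$ are rewards from $F_\theta$ with random caps. Consider a gambler who ignores the caps and stops optimally for the uncapped sequence. Only the cap on her chosen reward $x$ matters, and it leaves that reward intact with probability $e^{-h\phi(x)}$. Averaging gives the next lemma, proved in Appendix~\ref{app:cap}.

\begin{lemma}[Random cap]\label{lem:cap}
Let $s>0$ satisfy \eqref{eq:moment}, and set $K=\E_\theta[Xe^{s\phi(X)}]/\E_\theta[X]\ge1$. For all $n\ge1$ and $h\ge0$,
\[
v_n(\theta+h)\ge(Kn)^{-h/s}\,v_n(\theta).
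\]
\end{lemma}

This lets us compare the learning policy directly with the optimal rule $\tau^*$. The two theorems below are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:finite}
Let $s$ and $K$ be as in Lemma~\ref{lem:cap}. For $\delta\in(0,1)$ and $4\log(2/\delta)<m<n$, Algorithm~\ref{alg} satisfies
\[
\E_\theta[X_\tau]\ge(1-\delta)\Big(1-\frac mn\Big)(Kn)^{-h_m/s}\;\E_\theta[X_{\tau^*}].
\]
\end{theorem}

The three factors account for a failed confidence bound, the discarded rewards, and the overestimate of $\theta$. The last one tends to $1$ exactly when $\varepsilon_m\log n\to0$, which explains the exploration length in the main theorem.

\subsection{Asymptotic optimality}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose either case of Assumption~\ref{ass} holds. Let $\delta\in(0,1)$, $m=o(n)$ and $m=\omega(\log(1/\delta)\log^2n)$. Then Algorithm~\ref{alg} satisfies
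\[
\liminf_{n\to\infty}\CR_n(\tau;\theta)\ge(1-\delta)\rho,
\]
where $\rho$ is the optimal ratio of Theorem~\ref{thm:full}. If the same conditions hold with $\delta=\delta_n\to0$, then $\CR_n(\tau;\theta)\to\rho$.
\end{theorem}

\begin{remark}[Learning does not need endpoint regularity]
Theorem~\ref{thm:finite} assumes only \eqref{eq:moment}. For instance, $\psi(y)=\exp(y+\frac12\sin y)$ with $\theta>1$ satisfies \eqref{eq:moment} and violates Assumption~\ref{ass}. With $m$ as in Theorem~\ref{thm:main}, the policy still earns at least a $1-\delta-o(1)$ fraction of the full-information value.
\end{remark}

\section{Canonical Examples: Convergence Rates}

For three families the recursion \eqref{eq:dp} is explicit and gives sharper bounds. They are proved in Appendix~\ref{app:rates} and play no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:rates}
Write $\ell=\log(2/\delta)$, where $\delta\in(0,1)$ may depend on $n$. Run Algorithm~\ref{alg} with $m=o(n)$ and $m=\omega(\ell\log^2n)$.
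\begin{enumerate}
\item[(a)] \emph{Exponential rewards.} If $\phi(x)=x$ on $[0,\infty)$, then
\[
\CR_n(\tau;\theta)\ge(1-\delta)\Big(1-O\big(\sqrt{\ell/m}+1/\log n\big)\Big).
\]
\item[(b)] \emph{Pareto rewards.} If $\phi(x)=\log(x/x_0)$ with $x_0>0$, and $\theta>1$, then $c_+=1$ and
\[
\CR_n(\tau;\theta)\ge(1-\delta)\,\rho\,\Big(1-O\big(m/n+\ell\log^2n/m\big)\Big).
\]
\item[(c)] \emph{Bounded-support power rewards.} If $\phi(x)=\log\frac{x_F-x_0}{x_F-x}$, then
\[
\CR_n(\tau;\theta)\ge(1-\delta)\big(1-O(n^{-1/\theta})\big).
\]
\end{enumerate}
\end{proposition}

\section{Conclusion}

The optimality of \texttt{CDP-OL} splits into two independent statements. The policy nearly matches the full-information rule, by a coupling valid at every horizon. That rule has limiting ratio $\rho$, by a calculation for one fixed distribution.

\textbf{Limitations.} The coupling uses the proportional-hazards form of the family. Also, the estimation loss in Theorem~\ref{thm:finite} is of order $\varepsilon_m\log n$, which Proposition~\ref{prop:rates} shows can be improved for particular families.

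\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

The ratio $A=\theta/\widehat\theta_m$ is an average of $m$ independent standard exponentials, so $\E[e^{\lambda mA}]=(1-\lambda)^{-m}$ for $\lambda<1$. Take $u=\pm\varepsilon_m\in(-1,1)$ and $\lambda=u/(1+u)$. Markov's inequality bounds $\Prob(A\ge1+\varepsilon_m)$ and $\Prob(A\le1-\varepsilon_m)$, respectively, by
\[
e^{-m(u-\log(1+u))}\le e^{-mu^2/4}=\delta/2,
\]
where we used $u-\log(1+u)=\int_0^u\frac{x}{1+x}\,dx\ge u^2/4$. Outside these two events, $\thU=\theta(1+\varepsilon_m)/A$ lies in $[\theta,\theta+h_m]$. \qed

\subsection{Proof of Lemma~\ref{lem:dp}}\label{app:dp}

Write $v_k=v_k(\eta)$.

(a) We show by induction that $\E[W_\sigma\mid\mathcal F_{n-k}]\le v_k$ on $\{\sigma>n-k\}$. For $k=0$ this event is empty. The claim for $k$ gives $\E[W_\sigma\mid\mathcal F_{n-k}]\le\max\{W_{n-k},v_k\}$ on $\{\sigma\ge n-k\}$, and conditioning on $\mathcal F_{n-k-1}$ gives the claim for $k+1$. Now take $k=n$.

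(b) Let $L_k$ be the expected gain of the $\eta$-rule on $k$ rewards from $F_\theta$, with $L_0=x_0$. Then
\begin{equation}\label{eq:L}
L_{k+1}=\E_\theta\big[X\one\{X\ge v_k(\eta)\}+L_k\one\{X<v_k(\eta)\}\big].
\end{equation}
If $L_k\ge v_k$, then $L_{k+1}\ge\E_\theta[\max\{X,v_k\}]\ge\E_\eta[\max\{X,v_k\}]=v_{k+1}$.

(c) The increments $r_\eta(v_k)$ decrease with $k$. So $k\mapsto v_k$ is concave, and $v_0\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}

\paragraph{Step 1: The assumption in terms of $U$.}
Put $g=\psi-x_*$. In case (i), $g\to\infty$. In case (ii), $g\to0$ and $g'=(g'/g)g\to0$. In both cases l'H\^opital's rule gives $\lim g'/g=\lim g''/g'$, so both limits equal $\theta\gamma$. With $H=|U-x_*|$, the chain rule yields
\begin{equation}\label{eq:index}
\frac{tH'(t)}{H(t)}\to\gamma,\qquad\frac{tU''(t)}{U'(t)}\to\gamma-1<0.
\end{equation}
Both $f=H$ and $f=U'$ are positive and differentiable on a half-line. If $t$ and $xt$ lie in it, the mean value theorem for $y\mapsto\log f(e^y)$ gives
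\begin{equation}\label{eq:mvt}
\frac{f(xt)}{f(t)}=x^{\,\xi f'(\xi)/f(\xi)}\qquad\text{for some $\xi$ between $t$ and $xt$}.
\end{equation}
In particular, as $t\to\infty$, we have $U'(t)\to0$ and $U(t+b)-U(t)\sim bU'(t)$ for each fixed $b>0$.

\paragraph{Step 2: The gambler.}
The function $r_\theta(U(t))$ tends to $0$ and has derivative $-U'(t)/t$. By l'H\^opital's rule and \eqref{eq:index},
\[
\lim_{t\to\infty}\frac{r_\theta(U(t))}{U'(t)}=\lim_{t\to\infty}\frac{-U'(t)}{tU''(t)}=\frac1{1-\gamma}.
\]
Define $t_k$ by $v_k(\theta)=U(t_k)$. Then $t_k\uparrow\infty$, since otherwise $v_k(\theta)$ would converge to some $v<x_F$ with all increments at least $r_\theta(v)>0$. Hence, for each $b>0$,
\[
\frac{U(t_{k+1})-U(t_k)}{U(t_k+b)-U(t_k)}
=\frac{r_\theta(U(t_k))}{U(t_k+b)-U(t_k)}\to\frac1{b(1-\gamma)}.
\]
As $U$ is strictly increasing, $t_{k+1}-t_k$ is eventually above $b$ if $b<1/(1-\gamma)$, and eventually below $b$ if $b>1/(1-\gamma)$. Thus $t_{k+1}-t_k\to1/(1-\gamma)$, and so $t_n/n\to1/(1-\gamma)$. By \eqref{eq:mvt}, $H(t_n)/H(n)\to(1-\gamma)^{-\gamma}$. This is the first limit.

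\paragraph{Step 3: The prophet.}
The variables $e^{-\theta\phi(X_i)}$ are independent and uniform on $(0,1)$. So $S=n\min_ie^{-\theta\phi(X_i)}$ has density $(1-z/n)^{n-1}$ on $(0,n)$, and $\max_iX_i=U(n/S)$. Therefore
\[
\frac{\OPT_n(\theta)-x_*}{U(n)-x_*}=\int_0^n\frac{H(n/z)}{H(n)}\Big(1-\frac zn\Big)^{n-1}dz.
\]
Fix $\beta\in(0,1-\gamma)$ and $T>1$ such that $|tH'(t)/H(t)-\gamma|\le\beta$ for $t\ge T$, and let $n\ge\max\{T,2\}$. The range $z>n/T$ contributes at most $(1-1/T)^n\max_{[1,T]}H/H(n)$. This tends to $0$, because $H(n)\ge H(T)(n/T)^{\gamma-\beta}$ by \eqref{eq:mvt}. On the range $z\le n/T$, \eqref{eq:mvt} shows that the integrand converges to $z^{-\gamma}e^{-z}$ and is at most $(z^{-\gamma-\beta}+z^{-\gamma+\beta})e^{-z/2}$, which is integrable on $(0,\infty)$. By dominated convergence, the integral tends to $\Gamma(1-\gamma)$.

In case (i), dividing the two limits gives $\rho$. In case (ii), $U(n)\to x_F$, so $v_n(\theta)$ and $\OPT_n(\theta)$ both tend to $x_F>0$. \qed

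\subsection{Proof of Lemma~\ref{lem:cap}}\label{app:cap}

We may assume $h>0$. Take $X_1,\dots,X_n\sim F_\theta$ and $Z_1,\dots,Z_n\sim F_h$, all independent. The variables $W_i=\min\{X_i,Z_i\}$ have tail $e^{-\theta\phi}e^{-h\phi}$, so their law is $F_{\theta+h}$. Let $\sigma$ be the $\theta$-rule applied to $X_1,\dots,X_n$. Apply Lemma~\ref{lem:dp}(a) with the filtration generated by the pairs $(X_i,Z_i)$, and then condition on $X_1,\dots,X_n$, which determine $\sigma$:
\[
v_n(\theta+h)\ge\E[W_\sigma]\ge\E\big[X_\sigma\one\{Z_\sigma>X_\sigma\}\big]=\E\big[X_\sigma e^{-h\phi(X_\sigma)}\big].
\]
Since $\E[X_\sigma]=v_n(\theta)$, the weight $X_\sigma/v_n(\theta)$ is the density of a probability measure $Q$. Jensen's inequality for the convex function $u\mapsto u^{-h/s}$ gives
\[
\frac{v_n(\theta+h)}{v_n(\theta)}\ge\E_Q\big[e^{-h\phi(X_\sigma)}\big]\ge\Big(\E_Q\big[e^{s\phi(X_\sigma)}\big]\Big)^{-h/s}.
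\]
Finally, bound the selected term by the sum of all $n$ terms, and use $v_n(\theta)\ge\E_\theta[X]$:
\[
\E_Q\big[e^{s\phi(X_\sigma)}\big]=\frac{\E[X_\sigma e^{s\phi(X_\sigma)}]}{v_n(\theta)}\le\frac{n\,\E_\theta[Xe^{s\phi(X)}]}{\E_\theta[X]}=Kn.
\]
This proves the lemma. \qed

\subsection{Proofs of Theorems~\ref{thm:finite} and~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Condition on $X_1,\dots,X_m$. The algorithm then runs the $\thU$-rule, with $\thU$ fixed, on $n-m$ independent rewards from $F_\theta$. If $\theta\le\thU\le\theta+h_m$, then Lemma~\ref{lem:dp}(b), Lemma~\ref{lem:dp}(c) and Lemma~\ref{lem:cap} give, in turn,
\[
\E_\theta[X_\tau\mid X_1,\dots,X_m]\ge v_{n-m}(\thU)\ge\Big(1-\frac mn\Big)v_n(\thU)\ge\Big(1-\frac mn\Big)(Kn)^{-h_m/s}v_n(\theta).
\]
This event has probability at least $1-\delta$ by Lemma~\ref{lem:conf}, and $X_\tau\ge0$ on its complement.
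\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assumption~\ref{ass} implies \eqref{eq:moment}. Whether $\delta$ is fixed or tends to $0$, the conditions on $m$ give $m/n\to0$ and $\varepsilon_m\log n\to0$, hence $(Kn)^{-h_m/s}\to1$. By Theorem~\ref{thm:finite} and the optimality of $\tau^*$,
\[
(1-\delta)(1-o(1))\,\CR_n(\tau^*;\theta)\le\CR_n(\tau;\theta)\le\CR_n(\tau^*;\theta).
\]
Both assertions follow, since $\CR_n(\tau^*;\theta)\to\rho$ by Theorem~\ref{thm:full}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rates}}\label{app:rates}

Let $N=n-m$. By the conditioning in Appendix~\ref{app:main}, it suffices to bound $L_N/\OPT_n(\theta)$ from below for all $\eta\in[\theta,\theta+h_m]$, where $L_N\ge v_N(\eta)$ is given by \eqref{eq:L}. As in \citet{kgp}, we rewrite \eqref{eq:dp} in terms of $t_k=e^{\eta\phi(v_k(\eta))}$, starting from $t_0=1$.

\paragraph{Exponential rewards.}
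Here $t_{k+1}=t_ke^{1/t_k}\ge t_k+1$, so $v_N(\eta)\ge(\log N)/\eta$. Also $\OPT_n(\theta)=\theta^{-1}\sum_{j\le n}1/j\le(1+\log n)/\theta$. Thus
\[
\frac{L_N}{\OPT_n(\theta)}\ge\frac{1-\varepsilon_m}{1+\varepsilon_m}\cdot\frac{\log N}{1+\log n}=1-O\Big(\varepsilon_m+\frac1{\log n}\Big).
\]

\paragraph{Pareto rewards.}
Here $\gamma=1/\theta$. At the true parameter, Bernoulli's inequality gives
\[
t_{k+1}=t_k\Big(1+\frac1{(\theta-1)t_k}\Big)^{\theta}\ge t_k+\frac1{1-\gamma},
\]
so $v_n(\theta)\ge x_0(n/(1-\gamma))^\gamma$. Using $1-u\le e^{-u}$, we also have
\[
\OPT_n(\theta)=x_0n\int_0^1u^{-\gamma}(1-u)^{n-1}du\le x_0n(n-1)^{\gamma-1}\Gamma(1-\gamma).
\]
Hence $v_n(\theta)/\OPT_n(\theta)\ge\rho(1-1/n)$.

Next put $a_k=v_k(\eta)$, $b_k=v_k(\theta)$, $\lambda=(Kn)^{-h_m/s}$ and $\Delta=\theta(1-\lambda)^2b_N$. Lemmas~\ref{lem:cap} and~\ref{lem:dp} give $\lambda b_k\le a_k\le L_k\le b_k$ for $k\le N$. Since $\Prob_\theta(X<b_k\mid X\ge a_k)=1-(a_k/b_k)^\theta\le\theta(1-\lambda)$, we obtain
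\[
\E_\theta\big[(b_k-X)\one\{a_k\le X<b_k\}\big]\le\Delta\,\Prob_\theta(X\ge a_k).
\]
If $L_k\ge b_k-\Delta$, as holds for $k=0$, then \eqref{eq:L} gives
\[
L_{k+1}\ge b_{k+1}-\E_\theta\big[(b_k-X)\one\{a_k\le X<b_k\}\big]-\Delta\,\Prob_\theta(X<a_k)\ge b_{k+1}-\Delta.
\]
So $L_N\ge(1-\theta(1-\lambda)^2)\,v_N(\theta)$. The claim follows from Lemma~\ref{lem:dp}(c) and the bound $1-\lambda\le(h_m/s)\log(Kn)=O(\sqrt{\ell/m}\,\log n)$.

\paragraph{Bounded-support power rewards.}
Bernoulli's inequality now gives
\[
t_{k+1}=t_k\Big(1-\frac1{(\eta+1)t_k}\Big)^{-\eta}\ge t_k+\frac{\eta}{\eta+1}.
\]
Since $N\sim n$ and $h_m\log n\to0$, for all $\eta\in[\theta,\theta+h_m]$ we get
\[
x_F-v_N(\eta)=(x_F-x_0)\,t_N^{-1/\eta}\le(x_F-x_0)\Big(\frac{\eta+1}{\eta N}\Big)^{1/\eta}=O(n^{-1/\theta}).
\]
Together with $\OPT_n(\theta)\le x_F$, this proves the claim. \qed

\end{document}
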